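# The least dimension of a smooth discriminant statistic for mixtures of elliptical distributions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that a random vector $X\in\mathbf R^d$ comes from one of $q$ populations and we have to tell from which. A mapping $T\colon\mathbf R^d\to\mathbf R^k$ loses nothing for this purpose if the posterior probabilities of the populations depend on $X$ only through $T(X)$. One would like to read off the least possible $k$ from the parameters of the model.

For Gaussian populations and linear $T$ this was done by Rudzkis and Radavičius (1999). Their mapping is the projection $X_H$ onto a subspace $H$, the discriminant space. For elliptical populations, Radavičius (2001) added the coordinate $|X-X_H|$ and described $H$ through the centres and the common eigenvectors of the scatter matrices. Bura and Forzani (2015) obtained reductions with a linear and a nonlinear part in elliptical regression models. When the form of $T$ is not prescribed, Barankin and Katz (1959) express the least dimension locally, near regular points, as the rank of a Jacobian matrix.

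We ask how far a global characterization can go. We require only that $T$ be of class $C^2$ and that the posterior probabilities be $C^2$ functions of $T$. Let $k^*$ be the least dimension of such a mapping. For elliptical populations with a common $C^2$ generator whose derivative is negative, we prove two results.

* An explicit extension of the statistic of Radavičius has dimension at most $2k^*+2$. Its dimension is at most $k^*+1$ if the centres coincide or the scatter matrices coincide. For rational parameters it can be found in polynomial time (Theorem 1).
* In general a constant factor must be lost. No algorithm, whatever its running time, can distinguish mixtures with $k^*=d$ from mixtures with $k^*\le(1-1/6000)d$. This holds for each such generator, the Gaussian one included (Theorem 2).

The second result rests on the undecidability of the extension problem for maps into the sphere $S^2$ (Čadek *et al.* (2014)). The closest result known to me is that of Manin and Weinberger (2018), who show that smooth immersibility of manifolds is undecidable in a range of even codimensions and decidable in odd codimension. In our problem the data are just quadratic polynomials on $\mathbf R^d$, and the undecidable gap is proportional to the dimension.

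## 2. Discriminant dimension definition

Let the $i$th population have prior probability $p_i>0$ and density

$$f_i(x)=\det(R_i)^{-1/2}h\big(Q_i(x)\big),\qquad Q_i(x)=(x-M_i)^TR_i^{-1}(x-M_i),\tag{1}$$

where $R_i$ is positive definite, $i=1,\dots,q$, and $q\ge2$. We assume throughout that

$$h\in C^2[0,\infty),\qquad h'(t)<0\quad\forall t\ge0.\tag{2}$$

The Gaussian and Student generators satisfy (2). Under (2) the function $h$ is positive, and we extend $\phi=\log h$ to a $C^2$ function on $\mathbf R$.

Write $Q=(Q_1,\dots,Q_q)$, and let $\pi=(\pi_1,\dots,\pi_q)$ be the vector of posterior probabilities. Up to additive constants, the functions $\log(\pi_i/\pi_1)$ are the components of

$$L=\big(\phi(Q_i)-\phi(Q_1)\big)_{i=2,\dots,q}.$$

DEFINITION 1. A $C^2$ mapping $T\colon\mathbf R^d\to\mathbf R^k$ is a *smooth discriminant statistic* if $\pi=G\circ T$, where $G$ is of class $C^2$ on an open set containing $T(\mathbf R^d)$. The least such $k$ is the *discriminant dimension* $k^*$.

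One may replace $\pi$ by $L$ in this definition. Hence $k^*$ does not depend on the priors, and $k^*\le\min(d,q-1)$. Some regularity is needed to make the question meaningful, since $\mathbf R^d$ admits a Borel injection into $\mathbf R$.

A mapping is called quadratic if its components are polynomials of degree at most two. A subspace written as a subscript denotes orthogonal projection onto it.

DEFINITION 2. For a quadratic mapping $P$ on $\mathbf R^d$ and a subspace $H\subset\mathbf R^d$, put

$$W_P(H)=\operatorname{span}\{DP(x)v:\ x\in\mathbf R^d,\ v\in H^\perp\},\qquad \kappa(P)=\min_H\big(\dim H+\dim W_P(H)\big).$$

We write $\kappa=\kappa(Q)$, $\kappa_0=\kappa(Q_2-Q_1,\dots,Q_q-Q_1)$, and

$$T_H(x)=\big(x_H,\ Q(x)_{W_Q(H)}\big).$$

The linear map $t\mapsto(t_i-t_1)_{i\ge2}$ has a one-dimensional kernel, so $\kappa-1\le\kappa_0\le\kappa$.

Suppose that a proper subspace $H$ contains the centres and that each $R_i$ acts on $H^\perp$ as a scalar. Then $\dim W_Q(H)=1$, and $T_H$ is equivalent to $(x_H,|x-x_H|^2)$. This is the statistic of Radavičius (2001), with its last coordinate squared.

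Definition 2 can give much more. Let $M_i=0$ and $R_i=C_i\otimes I_N$, where the $2\times2$ matrices $C_i$ have no common eigenvector. Then no subspace of the kind just described exists, but $\kappa\le3$ for all $N$ and $q$.

Every quadratic mapping $P$ can be built into a mixture. For small $\delta>0$ and suitable constants $c_i$, the polynomials

$$|x|^2\quad\text{and}\quad|x|^2+\delta P_i(x)+c_i\tag{3}$$

have positive definite quadratic parts and minimum zero. Thus they have the form of $Q_i$ in (1). If $P$ has rational coefficients, one can compute such a mixture with rational centres and scatter matrices.

## 3. Characterization of discriminant dimension

We begin with a consequence of the chain rule. Mixed second derivatives were used for lower bounds of a related kind by Abelson (1980).

**Lemma 1.** *Let $F=G\circ T$ near $w\in\mathbf R^d$, where $G$ and $T$ are of class $C^2$ and $T$ takes values in $\mathbf R^k$. Assume that $DF(w)=0$. Put $V=\ker DT(w)$, and let $W$ be the span of the vectors $D^2F(w)(e,v)$, $e\in\mathbf R^d$, $v\in V$. Then*

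$$\dim W\le\operatorname{rank}DG(T(w))\le k-d+\dim V.$$

*Proof.* For $v\in V$ we have $D^2F(w)(e,v)=DG(T(w))\,D^2T(w)(e,v)$, which gives the first inequality. The second follows from $DG(T(w))\,DT(w)=0$. ∎

**Theorem 1.** *Assume (1) and (2).*

(a) *Each $T_H$ is a smooth discriminant statistic, and $k^*\le\kappa\le2k^*+2$.*

(b) *If all $M_i$ coincide or all $R_i$ coincide, then $\kappa_0\le k^*\le\kappa\le\kappa_0+1$. If in addition the mixture is Gaussian, then $k^*=\kappa_0$.*

(c) *For rational $M_i$ and $R_i$, the numbers $\kappa,\kappa_0$ and subspaces attaining them can be computed in deterministic polynomial time.*

*Proof.* (a) Let $P$ be quadratic and $W=W_P(H)$. Integration along the segment from $x_H$ to $x$ shows that $P(x)-P(x_H)\in W$. Therefore

$$P(x)=P(x)_W+P(x_H)_{W^\perp}.\tag{4}$$

In particular $Q$ is a polynomial function of $T_H$, and $k^*\le\kappa$.

Let $r$ be the maximal rank of $DQ$, attained at $x_0$. Since $\phi'$ does not vanish on $[0,\infty)$,

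$$k^*\ge\operatorname{rank}DL(x_0)\ge r-1.$$

We now use the argument of Flanders (1962). Put $V=\ker DQ(x_0)$. If $DQ(x)v\notin\operatorname{im}DQ(x_0)$ for some $x$ and some $v\in V$, then

$$DQ\big(x_0+t(x-x_0)\big)=(1-t)DQ(x_0)+tDQ(x)$$

has rank greater than $r$ for small $t\ne0$, which is impossible. Hence $W_Q(V^\perp)\subset\operatorname{im}DQ(x_0)$, and $\kappa\le2r\le2k^*+2$.

(b) Put $P=(Q_i-Q_1)_{i\ge2}$. Suppose first that the centres coincide, and move them to the origin. Then $DL(0)=0$ and $D^2L(0)(e,v)=\phi'(0)DP(e)v$. For a smooth discriminant statistic $T$ of dimension $k$, Lemma 1 with $H=(\ker DT(0))^\perp$ gives

$$\dim H+\dim W_P(H)\le k.$$

Thus $\kappa_0\le k^*$.

Next suppose that $R_i=R$ for all $i$. Let $m$ be the dimension of the affine hull of the centres. Then $P$ is affine of rank $m$, so $\kappa_0\le m$. Choose $m+1$ affinely independent centres and let $x$ be their barycentre. Up to a factor, the corresponding vectors $\phi'(Q_i(x))R^{-1}(x-M_i)$ satisfy only one linear relation, and its coefficients all have the same sign. These vectors are therefore affinely independent, and $k^*\ge\operatorname{rank}DL(x)\ge m$.

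For a Gaussian mixture $L$ is a multiple of $P$, so (4) gives $k^*\le\kappa_0$.

(c) Let $\mathcal B$ be the span of the matrices $DP(x)$ for a quadratic mapping $P$. Then

$$\kappa(P)=\min_V\big(d-\dim V+\dim\mathcal BV\big).$$

This is the noncommutative rank of $\mathcal B$ (Fortin and Reutenauer (2004)). It does not change if the matrices are padded with zeros to make them square.

For a space spanned by rational square matrices, Theorem 1.5 of Ivanyos *et al.* (2018) computes this rank and a minimizing rational $V$ in deterministic polynomial time. It also produces, for some $N$, a matrix of rank $N\kappa(P)$ in $\mathcal B\otimes\mathbf Q^{N\times N}$. The existence of this matrix shows that no real subspace gives a smaller value. ∎

REMARK 1. The factor 2 in (a) cannot be lowered. We use the matrix space of Derksen and Makam (2018). Let $e_0,\dots,e_{2m}$ be the standard basis of $\mathbf R^{2m+1}$, and form the mixture (3) from

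$$P(t,y)=\big(t,\ (e_0+t)\wedge y\big),\qquad t\in e_0^\perp,\quad y\in\Lambda^m\mathbf R^{2m+1}.$$

Write $y=y'+e_0\wedge y''$, where $y'$ and $y''$ do not involve $e_0$. Then $P$ is a polynomial function of $(t,\,y'-t\wedge y'')$. Adding the squared norm of $(t,y)$ gives $k^*\le\binom{2m}{m}+2m+1$.

Given $H$, put $V=H^\perp\cap\{t=0\}$ and $W=\sum_iA_iV$, where $A_iy=e_i\wedge y$. Both $\sum_iA_i^TA_i$ and $\sum_iA_iA_i^T$ equal $(m+1)I$. With orthogonal projectors $\Pi$ and the Frobenius norm,

$$(m+1)\dim V=\sum_i\|\Pi_WA_i\Pi_V\|^2\le(m+1)\dim W.$$

Hence $\dim W_P(H)\ge\dim V\ge\binom{2m+1}{m}-\dim H$. It follows that $\kappa\ge\binom{2m+1}{m}$, and $\kappa/k^*\to2$ as $m\to\infty$.

## 4. Limits of characterization

**Theorem 2.** *Let $\varepsilon=1/6000$, and fix for every $d$ any generator satisfying (2). Consider mixtures (1) given by rational $M_i$ and $R_i$.*

(a) *No algorithm, given a mixture for which either $k^*=d$ or $k^*\le(1-\varepsilon)d$, decides which alternative holds.*

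(b) *For no constant $C$ is there an algorithm that computes, for every mixture, an integer $\hat k$ with $k^*\le\hat k\le(1+\varepsilon)k^*+C$.*

REMARK 2. Up to additive constants, the best ratio within which $k^*$ can be computed thus lies between $1+\varepsilon$ and 2. We do not determine it. We also make no claim about statistics that are merely continuous.

*Proof.* By Theorem 1.1(a) of Čadek *et al.* (2014), the following problem is undecidable. Given finite simplicial complexes $K_0\subset K$ with $\dim K=4$ and a simplicial map $g\colon K_0\to S^2$, does $g$ extend continuously to $K$? After subdivision and simplicial approximation, we may take $S^2$ to be the boundary of a rational tetrahedron in $\mathbf R^3$ with the origin in its interior.

From $(K,K_0,g)$ we shall compute rational parameters such that, for every $h$ satisfying (2),

$$k^*\le(1-\varepsilon)d\ \text{ if $g$ extends},\qquad k^*=d\ \text{ otherwise}.\tag{5}$$

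The dimension $d$ can be made as large as we wish. This proves (a). It also proves (b), because for $\varepsilon^2d>C$ the map $g$ would extend exactly when $\hat k<d$.

*Step 1. Polynomial constraints on a vector field.* Let $K_1$ be the cone over $K_0$ with a new apex. Realize $K\cup K_1$ in the standard simplex of $\mathbf R^n$, where $n$ is the number of vertices. For a subcomplex $A$ put

$$\sigma_A(x)=(|x|^2-1)^2+\sum_I\prod_{i\in I}x_i^2,$$

where $I$ runs over the minimal subsets of $\{1,\dots,n\}$ that are not faces of $A$. Since $\dim A\le5$, we have $|I|\le7$ and $\deg\sigma_A\le14$. The zero set $Z(A)$ of $\sigma_A$ consists of the unit vectors $x$ with $x^{(2)}=(x_1^2,\dots,x_n^2)\in A$.

Define

$$\hat g(x)=\sum_{i\text{ a vertex of }K_0}x_i^2\,g(i),\qquad \bar v(x)=\big(\hat g(x),\sigma_K(x)\big)\in\mathbf R^4.$$

On $Z(K)\cap Z(K_1)=Z(K_0)$ we have $\hat g(x)=g(x^{(2)})\ne0$. Hence $\bar v$ has no zero on $Z(K_1)$.

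We impose two requirements on a vector field $v(x)\in\mathbf R^4$. Its fourth coordinate must vanish on $Z(K)$, and the six $2\times2$ minors of $(v,\bar v)$ must vanish on $Z(K_1)$. These are seven constraints of the form

$$\alpha_l(x)^Tv(x)=0\quad\text{whenever }\sigma_l(x)=0,\qquad l=1,\dots,7.\tag{6}$$

Here $\sigma_1=\sigma_K$ and $\sigma_2=\dots=\sigma_7=\sigma_{K_1}$. The $\sigma_l$ and the entries of the $\alpha_l$ are rational polynomials of degree at most 14. We claim the following.

(i) If (6) has a continuous, nowhere zero solution on the closed unit ball, then $g$ extends.

(ii) If $g$ extends, there are a nowhere zero $C^\infty$ field $v$ on $\mathbf R^n$ and $C^\infty$ functions $\omega_l$ such that $\alpha_l^Tv=\omega_l\sigma_l$ for all $l$.

For (i), write $\sqrt t=(\sqrt{t_1},\dots,\sqrt{t_n})$. For $t\in K_1$ we have $v(\sqrt t)=\lambda(t)\bar v(\sqrt t)$, where $\lambda$ is continuous and nonzero. Since $K_1$ is connected, we may assume $\lambda>0$. For $t\in K$ the vector $v(\sqrt t)$ lies in $\mathbf R^3\setminus\{0\}$, and its radial projection onto the tetrahedron extends $g$.

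For (ii), let $\bar g$ be an extension. Approximate $\bar g(x^{(2)})$ uniformly on $Z(K)$ by a polynomial mapping $g_1$. Put $g_2=\chi\hat g+(1-\chi)g_1$, where $0\le\chi\le1$ is a smooth function that equals 1 near $Z(K_1)$ and is supported in a small neighbourhood of it.

By compactness, $Z(K)\cap\operatorname{supp}\chi$ lies in a small neighbourhood of $Z(K_0)$, and there $\hat g(x)$ is close to $\bar g(x^{(2)})$. So we can arrange that $g_2\ne0$ on $Z(K)$. Then $v=(g_2,\sigma_K)$ is nowhere zero, and we take $\omega_1=1$. Near $Z(K_1)$ we have $v=\bar v$, so the remaining functions $\alpha_l^Tv$ vanish near the zeros of $\sigma_l$. Their quotients by $\sigma_l$ are therefore smooth.

*Step 2. A linear mapping with parameters.* Let $j\ge n$ be an integer, to be specified in Step 3, and put $a=4j$, $b=5j$. Denote by $\mathcal P_e\cong\mathbf R^e$ the space of real polynomials of degree less than $e$ in an auxiliary variable. For a subspace $E\subset\mathbf R^4$, let $E^a$ be the space of $a\times4$ matrices with all rows in $E$, and define $E^b$ likewise.

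The parameters are $\xi=(x,S,s)$, where:

* $x\in\mathbf R^n$;
* $S$ is an $a\times b$ matrix whose entries along each diagonal are the values of a polynomial of degree at most 3 in the row index, and the $4(a+b-1)$ coefficients of these polynomials serve as coordinates;
* $s$ consists of polynomials $s^l_i\in\mathcal P_b$, for $l=1,\dots,7$ and $i=1,2,3$.

The unknowns are $y=(Y,u)$, where $Y$ is a $b\times4$ matrix and $u$ consists of polynomials $u^l_i\in\mathcal P_{2b}$ with the same range of indices. Put also

$$s_0^l=\sigma_l(x),\qquad u_0^l=Y\alpha_l(x)\in\mathbf R^b\cong\mathcal P_b,$$

and write $s^l=(s_0^l,\dots,s_3^l)$, $u^l=(u_0^l,\dots,u_3^l)$. Define

$$B(\xi)y=\big(SY,\ s^1\wedge u^1,\dots,s^7\wedge u^7\big),\tag{7}$$

where $s^l\wedge u^l$ is the list of the polynomials $s^l_iu^l_{i'}-s^l_{i'}u^l_i$, $0\le i<i'\le3$. We need two properties of these blocks.

(iii) If $Y$ has row space $E$, then the products $SY$ fill $E^a$ as $S$ varies.

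The choice of $S$ follows the diagonal construction of rank codes (see Roth (1991)). Consider a nonzero matrix orthogonal to all $S$. By the Vandermonde determinant, each of its nonzero diagonals has at least five nonzero entries. The outermost such diagonal gives a nonsingular triangular $5\times5$ submatrix, so the rank is at least 5.

Now let $Y'\in E^a$ be orthogonal to all $SY$. Then $Y'Y^T$ is orthogonal to all $S$ and has rank at most 4. Hence $Y'Y^T=0$, and so $Y'=0$. This proves (iii).

(iv) Let $U\ne\{0\}$ be a finite-dimensional space of quadruples of polynomials. Let $W$ be spanned by all $(0,s_1,s_2,s_3)\wedge u$ with $s_i\in\mathcal P_b$ and $u\in U$. Then $\dim W\ge\dim U+b-1$.

To prove this, put $U^{(i)}=\{u_i:\ u\in U,\ u_0=\dots=u_{i-1}=0\}$, so that $\sum_i\dim U^{(i)}=\dim U$. Order the components of the wedge product lexicographically.

For $i=0,1,2,3$, take only $s_{i'}$ nonzero, where $i'=1,2,3,1$ respectively. If $u_0=\dots=u_{i-1}=0$, then the wedge product vanishes before the component $\{i,i'\}$ and equals $\pm s_{i'}u_i$ there. The four pairs $\{i,i'\}$ are distinct, so

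$$\dim W\ge\sum_i\dim\operatorname{span}\big(\mathcal P_b\,U^{(i)}\big).$$

The dimension of a space of polynomials is the number of degrees that occur in it. Hence the $i$th term is at least $\dim U^{(i)}+b-1$ whenever $U^{(i)}\ne\{0\}$. This proves (iv).

*Step 3. The mixture.* We make (7) quadratic by the linearization of Higman (1940). To keep the number of new variables below an absolute multiple of $j$, we first take matrix roots of polynomials, as in Backelin and Herzog (1989).

For every $\gamma\in\mathbf Q[x]$ of degree at most 14, one can compute a square matrix $\Gamma(x)$ with rational affine entries such that

$$\Gamma(x)^{14}=\gamma(x)I.\tag{8}$$

Indeed, a single term of $\gamma$ is a product of 14 affine factors, and the cyclic shift weighted by these factors satisfies (8).

To pass to sums, let $\zeta$ be a primitive 14th root of unity. Let $J_1$ be the cyclic shift of order 14 and $J_2=\operatorname{diag}(1,\zeta,\dots,\zeta^{13})$, so that $J_2J_1=\zeta J_1J_2$. If $\Gamma_1,\Gamma_2$ satisfy (8) for $\gamma_1,\gamma_2$, then

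$$\big(\Gamma_1\otimes I\otimes J_1+I\otimes\Gamma_2\otimes J_2\big)^{14}=(\gamma_1+\gamma_2)I,$$

because the intermediate Gaussian binomial coefficients vanish at $\zeta$. Finally, replace each element of $\mathbf Q(\zeta)$ by its multiplication matrix over $\mathbf Q$.

Compute such matrices for all $\sigma_l$ and all entries of the $\alpha_l$. Let $j\ge n$ be any common multiple of their sizes. By repeating diagonal blocks, we may give each matrix size $b$ or $2b$, as needed.

The variable $x$ enters (7) only through products $\gamma(x)y^{(0)}$, where $y^{(0)}$ is a vector of unknowns. There are 21 products $\sigma_lu_i^l$ of length $2b$. There are also 28 products of an entry of some $\alpha_l$ with a column of $Y$, each of length $b$.

For each product introduce new vector variables $y^{(1)},\dots,y^{(14)}$, and put

$$\theta^{(t)}=y^{(t)}-\Gamma(x)y^{(t-1)},\qquad t=1,\dots,14.$$

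Let $\theta$ collect all these vectors. The change from $(\xi,y,\{y^{(t)}\})$ to $(\xi,y,\theta)$ is polynomial with a polynomial inverse. By (8),

$$y^{(14)}=\gamma(x)y^{(0)}+\sum_{t=1}^{14}\Gamma(x)^{14-t}\theta^{(t)}.$$

Replace each product in (7) by its $y^{(14)}$. The result has the form $B(\xi)y+B_1(\xi)\theta$, where $B_1$ is a polynomial matrix. The mapping

$$P=\big(\xi,\ B(\xi)y+B_1(\xi)\theta,\ \theta\big)$$

is quadratic in $(\xi,y,\{y^{(t)}\})$ and has rational coefficients.

Add two scalar variables $z,z'$. Let $w=(\xi,y,\{y^{(t)}\},z,z')\in\mathbf R^d$ be the feature vector, and put $\rho=|w|^2$. Counting the coordinates in this order, we get

$$j\le d\le142j+230j+4900j+2\le6000j.\tag{9}$$

With $\delta$ and $c_i$ as in (3), define the populations by

$$Q_1=\rho,\quad Q_2=2\rho,\quad Q_3=\rho-2z+1,\quad Q_4=\rho+2z+1,\quad Q_{4+i}=\rho+\delta P_i+c_i.$$

Then $Q$ and

$$\Phi=\big(\xi,\ B(\xi)y,\ \theta,\ z,\ \rho\big)$$

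are polynomial functions of each other.

*Step 4. If $g$ extends, then $k^*\le d-j$.* Take $v$ and $\omega_l$ from (ii). Complete $v$ to a smooth frame $v,v_1,v_2,v_3$ of $\mathbf R^4$, for example by multiplying $v$ by the imaginary quaternion units. Introduce new unknowns $\eta,\eta_1,\eta_2,\eta_3\in\mathbf R^b\cong\mathcal P_b$ and $\tilde u_i^l\in\mathcal P_{2b}$ by

$$Y=\eta\,v(x)^T+\sum_{i=1}^3\eta_i\,v_i(x)^T,\qquad u_i^l=\omega_l(x)\,s_i^l\,\eta+\tilde u_i^l.$$

This is an invertible linear change of $y$ that depends smoothly on $\xi$.

If only $\eta$ is nonzero, then $u_0^l=\omega_l\sigma_l\eta$. Thus $u^l=\omega_l\eta\,s^l$ and $s^l\wedge u^l=0$, while $SY=(S\eta)v^T$. By linearity, $B(\xi)y$ involves $\eta$ only through $S\eta$. Consequently $\Phi$, and hence $Q$, is a $C^\infty$ function of

$$T=\big(\xi,\ S\eta,\ \eta_1,\eta_2,\eta_3,\ \tilde u,\ \theta,\ z,\ \rho\big).$$

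This statistic has dimension $d-(b-a)=d-j$, which is at most $(1-\varepsilon)d$ by (9).

*Step 5. Recovering $\Phi$ from a statistic.* From now on, let $T$ be a smooth discriminant statistic of dimension $k<d$. We shall show that $g$ extends.

Put $\beta=1/\phi'$. The two equalities

$$\beta(2\rho_0)=2\beta(\rho_0),\qquad\beta(\rho_0+1)=\beta(\rho_0)\tag{10}$$

cannot hold for both $\rho_0=2$ and $\rho_0=3$, since this would give $\beta(2)=\beta(3)=\beta(4)=2\beta(2)$. Fix $\rho_0\in\{2,3\}$ for which one of them fails.

On the half-space $z'>0$ we use $(\xi,y,\theta,z,\rho)$ as coordinates. For $|x|\le1$, let $w(x)$ be the point with this $x$, with $\rho=\rho_0$, and with all the other coordinates zero.

The mapping $Q$ takes values in the affine space

$$\mathcal A=\{t\in\mathbf R^q:\ t_2=2t_1,\ t_3+t_4=2t_1+2\}.$$

On $\mathcal A$ consider $\Psi(t)=(\phi(t_i)-\phi(t_1))_{i\ge2}$. At $t=Q(w(x))$, a tangent vector in the kernel of $D\Psi$ has coordinates $\lambda\beta(t_i)$ for some $\lambda$. If $\lambda\ne0$, the equations of $\mathcal A$ give both equalities in (10), contrary to the choice of $\rho_0$.

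Hence $\Psi$ is an immersion at this point and has a local $C^2$ left inverse. Since $L=\Psi\circ Q$, it follows that near each $w(x)$ the mapping $\Phi$ is a $C^2$ function of $T$.

*Step 6. A field of subspaces satisfying (6).* Put $V=V(x)=\ker DT(w(x))$. By Step 5, $V\subset\ker D\Phi(w(x))$. Thus $V$ lies in the $y$-space and $B(x,0,0)V=0$.

Call $l$ *active* if $\sigma_l(x)=0$. For an inactive $l$, the components $\{0,i\}$ of $s^l\wedge u^l$ show that $u_1^l=u_2^l=u_3^l=0$ on $V$. For an active $l$, let $U_l$ be the image of $V$ under $y\mapsto u^l$, and let $W_l$ be the corresponding span from (iv). Let $E=E(x)\subset\mathbf R^4$ be spanned by the rows of all matrices $Y$ occurring in $V$, and put $m=\dim E$.

Let $F$ consist of $SY$ and the blocks $s^l\wedge u^l$ with active $l$. Then $DF(w(x))=0$. Take mixed second derivatives of $F$ along a vector of $V$ and along $S$ or $s$. Different blocks involve different coordinates of $(S,s)$, so by (iii) these derivatives span $E^a\oplus\bigoplus_lW_l$. Since $k<d$, Lemma 1 gives

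$$am+\sum_l\dim W_l<\dim V\le bm+\sum_l\dim U_l,$$

with the sums over active $l$. The second inequality holds because an element of $V$ is determined by its $Y$ and its active $u^l$. Hence

$$\sum_l(\dim W_l-\dim U_l)<jm\le4j\le b-1.$$

By (iv), every $U_l$ is zero. In particular $Y\alpha_l(x)=0$ on $V$ for active $l$, and all $u_i^l$ with $i\ge1$ vanish on $V$. We have proved that

$$V(x)\subset E(x)^b,\qquad am<\dim V(x)\le bm,\qquad \alpha_l(x)\perp E(x)\ \text{ if }\sigma_l(x)=0.\tag{11}$$

In particular, $m\ge1$.

*Step 7. Continuity of $E$.* Let $x_\nu\to x$ in the closed unit ball. Passing to a subsequence, assume that $E(x_\nu)$ and $V(x_\nu)$ have constant dimensions and converge to subspaces $E'$ and $V'$. Put $m'=\dim E'$, $E=E(x)$ and $m=\dim E$. We show that $E'=E$, using the fact that $at\ge b(t-1)$ for $t\le4$.

Since $DT$ is continuous, $V'\subset V(x)$. By (11), $V'\subset(E\cap E')^b$ and

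$$b\dim(E\cap E')\ge\dim V'>am'\ge b(m'-1).$$

Hence $E'\subset E$.

Next write $SY=G\circ T$ near $w(x)$, as Step 5 allows. Apply Lemma 1 to this identity at $w(x)$, together with (iii), and also at $w(x_\nu)$. Since rank is lower semicontinuous, for large $\nu$ we obtain

$$b(m-1)\le am\le\operatorname{rank}DG\big(T(w(x))\big)\le\operatorname{rank}DG\big(T(w(x_\nu))\big)<\dim V(x_\nu)\le bm'.$$

Hence $m\le m'$, and $E'=E$.

Thus the subspaces $E(x)$ form a vector bundle of positive rank over the closed unit ball. The ball is contractible, so this bundle has a continuous, nowhere zero section. By (11) the section satisfies (6), and by (i) the map $g$ extends. This proves (5). ∎

REMARK 3. Since $k^*\le q-1$, the alternative $k^*=d$ requires $q>d$. Part (b), however, also holds when there are far fewer classes than features. Replace $z'$ by a vector of any length. The number of classes and the statistic of Step 4 keep their sizes, and Steps 5–7 apply after restricting $z'$ to a coordinate axis.
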